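\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\titleformat{\subsection}[runin]{\normalfont\itshape}{\thesubsection\hspace{8pt}}{3pt}{}[.]

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Law{\mathcal{L}}
\newcommand\Z{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of exponential convergence for Elo rating systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ players meet in random games, their Elo ratings form a Markov chain. Cortez and Tossounian proved that this chain approaches its stationary distribution exponentially fast in the 2-Wasserstein distance. We give a short, self-contained proof of their theorem, consisting of two lemmas and a geometric series. Only trajectories that are at most one jump apart are compared, and the drift towards the true skills is deduced from the contraction near them. The existence of the stationary distribution, its exponential moment and the almost-sure merging of coupled trajectories, which precede the theorem in the original proof, become by-products. The resulting rate has the optimal order in the exponent of the moment assumed on the initial ratings.
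\end{abstract}

\section{Introduction}

\subsection{Elo rating}

Elo's method \cite{elo1978} estimates the strength of competitors from the results of their games. Each of $N\geq 2$ players holds a rating $x^i\in\RR$. A game between $i$ and $j$ produces a score $S^{ij}\in[-1,1]$, where $1$ means that $i$ wins and $-1$ that $i$ loses. The ratings predict the score $b(x^i-x^j)$, for an increasing function $b$ such as $b(u)=\tanh(cu)$. After the game, the signed amount
\[
K\{S^{ij}-b(x^i-x^j)\}
\]
is transferred from the rating of $j$ to that of $i$, where $K>0$ is fixed.

In the standard probabilistic model the opponents are drawn uniformly at random, and there is a vector $\rho$ of \emph{true skills} for which the prediction is correct on average: $\EE[S^{ij}]=b(\rho^i-\rho^j)$. The successive rating vectors $(X_t)_{t\in\NN}$ form the \emph{Elo process}. Since points are only transferred, we take its state space to be
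\[
\Z_N=\Big\{x\in\RR^N:\textstyle\sum_i x^i=0\Big\}.
\]

\subsection{Relevant literature, main result, and methodology}

Aldous \cite{aldous} showed that the Elo process converges in law to a unique stationary distribution. Olesker-Taylor and Zanetti \cite{OZ} obtained an exponential rate for a variant with capped ratings. Without a cap, the difficulty is that $b$ flattens at infinity, so the dynamics is not uniformly contracting. This was overcome by Cortez and Tossounian \cite{CT}, whose proof is the only one we know. Among later works, Nozawa \cite{nozawa} adapts their existence argument to rating-dependent matching. Zhang, Mao and Mukherjee \cite{ZMM} prove geometric convergence in a weighted 1-Wasserstein distance for related stochastic gradient schemes, with smooth objectives and sufficiently small steps.

Write $\|\cdot\|$ for the Euclidean norm and $\Law(X)$ for the law of $X$. Let $W_2^2(\mu,\nu)$ be the infimum of $\EE\|X-Y\|^2$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. We prove the following under conditions \ref{ass:first}--\ref{ass:last} below.

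\begin{theorem}[exponential convergence]
\label{thm:main}
The Elo process has a unique stationary distribution $\pi$. There are constants $\theta_0,v,C>0$, depending only on the parameters of the model, such that for every initial law, every $\theta\in(0,\theta_0]$ and every $t\in\NN$,
\[
W_2^2(\Law(X_t),\pi)\leq C e^{-\theta v t}\,\EE\left[(1+\|X_0\|^2)e^{\theta\|X_0\|}\right].
\]
\end{theorem}

This is \cite[Theorem 1]{CT}, with the factor $1-\kappa$ of that statement equal to $e^{-\theta v}$. As there, $C$ does not depend on $\theta$.

The proof in \cite{CT} finds a drift by examining the most overrated and the most underrated players, and turns it into a Foster--Lyapunov inequality (Lemmas 8 and 9 there). It continues with uniform moment bounds (Theorem 10), almost-sure merging of coupled trajectories (Theorem 12), and a Krylov--Bogolyubov construction of $\pi$ (Theorem 13). It ends with a three-case contraction estimate for arbitrary pairs of states (Lemma 15). Ours is also an argument by drift and contraction, but three observations remove most of these stages.

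\begin{itemize}
\item \emph{Nearby pairs suffice.} We compare time $t$ with time $t+1$, instead of comparing with a stationary copy. The two trajectories start one jump apart and never move further apart. Thus the delicate case in \cite{CT}, with one state near the origin and the other far away, does not arise, and nothing about $\pi$ is needed in advance.

\item \emph{Contraction implies drift.} An update is 1-Lipschitz and fixes $\rho$ in the mean. On average, it shortens the first unit of any segment starting at $\rho$ by a fixed amount. It therefore pulls the mean position of the other endpoint inwards by that amount.

\item \emph{One exponent suffices.} The bound for $\theta<\theta_0$ follows from the bound for $\theta_0$ and the 1-Lipschitz property.
\end{itemize}

The general techniques are borrowed. Driving two Elo processes by the same games is the \emph{natural coupling}, which \cite{CT} attributes to Aldous, and our Lemma \ref{lem:coupling} repeats a computation from \cite{OZ} and \cite[Lemmas 6 and 14]{CT}. Composing random maps in reverse order is the method of Letac \cite{letac} and Diaconis and Freedman \cite{DF}. Steinsaltz \cite{steinsaltz} combined it with a weight function, and Section \ref{sec:convergence} follows his scheme; see also Qu, Blanchet and Glynn \cite{QBG}. Their one-step criteria do not apply directly, because for $N\geq3$ the Euclidean local Lipschitz constant of an Elo update is identically $1$. Weighted distances between pairs of states are used in \cite{HMS,QH,CT}, and the restriction to nearby pairs is in the spirit of path coupling \cite{BD}. Our contribution is the use of the three observations to shorten the proof. No result from these works is assumed.

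\subsection{Assumptions and definitions}

Our hypotheses are the following.

\begin{enumerate}[label=(A\arabic*)]
\item \label{ass:first} The vector $\rho$ and the random initial state $X_0$ lie in $\Z_N$.

\item The function $b:\RR\to(-1,1)$ is $L$-Lipschitz, and for every $r>0$,
\[
\ell_r:=\inf_{-r\leq u<u'\leq r}\frac{b(u')-b(u)}{u'-u}>0.
\]

\item \label{ass:score} For $i\neq j$, the score $S^{ij}$ takes values in $[-1,1]$ and has mean $b(\rho^i-\rho^j)$.

\item \label{ass:last} $KL<1$.
\end{enumerate}

All of them are assumed in \cite{CT}. The remaining assumptions of that paper ($b$ is odd, $S^{ji}=-S^{ij}$, and $\pm1$ belong to the support of the scores) are not needed here.

\begin{definition}
Let $(I,J)$ be a uniformly chosen ordered pair of distinct players. Given $(I,J)=(i,j)$, let $S$ have the law of $S^{ij}$. Put $a=e_I-e_J$, where $(e_i)$ is the standard basis of $\RR^N$. The \emph{Elo map} is the random map $F:\Z_N\to\Z_N$ given by
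\[
F(x)=x+K\{S-b(a\cdot x)\}\,a.
\]
The \emph{Elo process} is $X_t=F_t\circ\cdots\circ F_1(X_0)$, where $F_1,F_2,\ldots$ are independent copies of $F$, independent of $X_0$.
\end{definition}

Since $\|a\|^2=2$, $|S-b(a\cdot x)|\leq 2$ and $\EE[S\mid a]=b(a\cdot\rho)$, we have
\begin{equation}
\label{eq:basic}
\|F(x)-x\|\leq M:=\sqrt8\,K
\qquad\text{and}\qquad
\EE[F(\rho)]=\rho.
\end{equation}

\subsection{Plan of the paper}

Section \ref{sec:process} contains two estimates for a single game, and Section \ref{sec:convergence} deduces Theorem \ref{thm:main} from them. Section \ref{sec:properties} records some consequences and is not part of the proof. Section \ref{sec:conclusion} comments on the scope of the argument.

\section{The Elo process}
\label{sec:process}

Let $B_R=\{x\in\Z_N:\|x-\rho\|\leq R\}$.

\begin{lemma}[natural coupling]
\label{lem:coupling}
Every realization of $F$ is $1$-Lipschitz. Moreover, for each $R>0$ there is $\omega_R\in(0,1)$ such that
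\[
\EE\|F(x)-F(y)\|^2\leq(1-\omega_R)^2\|x-y\|^2
\qquad\text{for all }x,y\in B_R.
\]
\end{lemma}

\begin{proof}
Let $z=x-y$ and write $b(a\cdot x)-b(a\cdot y)=\beta\,(a\cdot z)$ with $\beta\in[0,L]$, taking $\beta=L$ if $a\cdot z=0$. Then $F(x)-F(y)=z-K\beta(a\cdot z)a$, so
\[
\|F(x)-F(y)\|^2=\|z\|^2-2K\beta(1-K\beta)(a\cdot z)^2\leq\|z\|^2.
\]
If $x,y\in B_R$, then $\beta\geq\ell:=\ell_{2(\|\rho\|+R)}$. Also, because $\sum_i z^i=0$,
\[
\EE[(a\cdot z)^2]=\frac{1}{N(N-1)}\sum_{i,j}(z^i-z^j)^2=\frac{2\|z\|^2}{N-1}.
\]
Hence $\EE\|F(x)-F(y)\|^2\leq(1-2\omega_R)\|z\|^2$ with $\omega_R=2K\ell(1-KL)/(N-1)\in(0,\frac12]$, and $1-2\omega_R\leq(1-\omega_R)^2$.
\end{proof}

For nearby pairs, an exponential weight makes the contraction uniform over the whole space.

\begin{lemma}[weighted contraction]
\label{lem:weighted}
There are $\theta_0>0$ and $\lambda\in(0,1)$ such that, with $V(x)=e^{\theta_0\|x-\rho\|}$,
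\[
\EE\left[\|F(x)-F(y)\|^2\,V(F(x))\right]\leq\lambda\,\|x-y\|^2\,V(x)
\]
for all $x,y\in\Z_N$ satisfying $\|x-y\|\leq M$.
\end{lemma}

\begin{proof}
Set $\omega=\omega_1$ and $R=1+M^2/\omega$. Let $r=\|x-\rho\|$ and $\Delta=\|F(x)-\rho\|-r$, so that $|\Delta|\leq M$ by \eqref{eq:basic}. Let $0<\theta\leq1/M$.

If $r\leq R$, then $x,y\in B_{R+M}$, and Lemma \ref{lem:coupling} gives
\begin{equation}
\label{eq:near}
\EE\left[\|F(x)-F(y)\|^2e^{\theta\Delta}\right]\leq e^{\theta M}(1-\omega_{R+M})^2\,\|x-y\|^2.
\end{equation}

If $r>R$, let $w$ be the point of the segment $[\rho,x]$ at distance $1$ from $\rho$. By $\EE[F(\rho)]=\rho$, Jensen's inequality and the two parts of Lemma \ref{lem:coupling},
\[
\|\EE[F(x)]-\rho\|
\leq\EE\|F(x)-F(w)\|+\EE\|F(w)-F(\rho)\|
\leq(r-1)+(1-\omega)=r-\omega.
\]
The variance $\EE\|F(x)-\EE[F(x)]\|^2$ is at most $\EE\|F(x)-x\|^2\leq M^2\leq\omega(r-1)$. Therefore
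\[
\EE\|F(x)-\rho\|^2\leq(r-\omega)^2+\omega(r-1)\leq(r-\omega/2)^2,
\]
which implies $\EE[\Delta]\leq-\omega/2$. Since $F$ is 1-Lipschitz and $e^u\leq1+u+u^2$ for $|u|\leq1$,
\begin{equation}
\label{eq:far}
\EE\left[\|F(x)-F(y)\|^2e^{\theta\Delta}\right]\leq\left(1-\theta\omega/2+\theta^2M^2\right)\|x-y\|^2.
\end{equation}

The radius $R$ does not depend on $\theta$, so the coefficients of $\|x-y\|^2$ in \eqref{eq:near} and \eqref{eq:far} are both less than $1$ for some small $\theta=\theta_0$. Let $\lambda$ be the larger of the two, and multiply by $V(x)$.
\end{proof}

\section{Convergence to the stationary distribution}
\label{sec:convergence}

Let $G_t=F_1\circ\cdots\circ F_t$, with $G_0$ the identity. This map has the same law as $F_t\circ\cdots\circ F_1$. In particular, $G_t(X_0)$ has the law of $X_t$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The maps $F_k$ are 1-Lipschitz, so they preserve the condition $\|x-y\|\leq M$. We may thus apply Lemma \ref{lem:weighted} $t$ times, conditioning each time on the maps already applied. As $V\geq1$, we get
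\begin{equation}
\label{eq:iterated}
\EE\|G_t(x)-G_t(y)\|^2\leq M^2\lambda^tV(x)
\qquad\text{whenever }\|x-y\|\leq M.
\end{equation}
The point $y=F_{t+1}(x)$ is within distance $M$ of $x$ and independent of $G_t$. Hence
\[
\EE\|G_t(x)-G_{t+1}(x)\|^2\leq M^2\lambda^tV(x).
\]
Summing the $L^2$ norms of these increments, we see that $G_t(x)$ converges almost surely and in $L^2$ to a limit $\xi$, with
\begin{equation}
\label{eq:late}
\EE\|G_t(x)-\xi\|^2\leq C_0\lambda^tV(x),
\qquad C_0=M^2(1-\sqrt\lambda)^{-2}.
\end{equation}
By \eqref{eq:iterated}, starting points within distance $M$ have almost surely the same limit. Subdividing a segment, the same holds for any two starting points. Put $\pi=\Law(\xi)$.

Let $\xi_t$ be the limit constructed in the same way from $F_{t+1},F_{t+2},\ldots$ It has law $\pi$ and is independent of $G_t$, and by continuity $\xi=G_t(\xi_t)$ almost surely. Taking $t=1$ shows that $\pi$ is stationary. For any initial law, conditioning on $X_0$ shows that $G_t(X_0)\to\xi$ almost surely. So $\Law(X_t)\to\pi$ weakly, and there is no other stationary distribution.

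Since $G_t$ is 1-Lipschitz, the identity $\xi=G_t(\xi_t)$ also gives
\begin{equation}
\label{eq:early}
\EE\|G_t(x)-\xi\|^2\leq\EE\|x-\xi_t\|^2\leq2\|x\|^2+2\EE\|\xi\|^2.
\end{equation}
Define $v>0$ by $\lambda=e^{-\theta_0v}$, and let $C=\max\{C_0e^{\theta_0\|\rho\|},\,2+2\EE\|\xi\|^2\}$. The better of \eqref{eq:late} and \eqref{eq:early} yields, for every $\theta\in(0,\theta_0]$,
\[
\EE\|G_t(x)-\xi\|^2
\leq C(1+\|x\|^2)\min\left\{1,e^{\theta_0(\|x\|-vt)}\right\}
\leq C(1+\|x\|^2)\,e^{\theta(\|x\|-vt)}.
\]
Integrate in $x$ against $\Law(X_0)$. Since $(G_t(X_0),\xi)$ is a coupling of $\Law(X_t)$ and $\pi$, the theorem follows.
\end{proof}

\begin{remark}
The rate $\kappa=1-e^{-\theta v}$ has the best possible order as $\theta\to0$. Indeed, suppose that the bound of Theorem \ref{thm:main} holds with some $(1-\kappa)^t$ in place of $e^{-\theta vt}$. Let $m=(\EE\|\xi\|^2)^{1/2}$ and start from a point of norm $Mt+m+1$. Then $\|X_t\|\geq m+1$, so $W_2(\Law(X_t),\pi)\geq1$. Taking $t$-th roots in the bound and letting $t\to\infty$ gives $1-\kappa\geq e^{-\theta M}$. For comparison, the value of $\kappa$ produced by the proof in \cite{CT} is at most a constant times $\ell_{2/\theta}$, which is exponentially small in $1/\theta$ when $b=\tanh$.
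\end{remark}

\section{Properties of the stationary distribution}
\label{sec:properties}

Two properties that \cite{CT} establishes on the way to Theorem \ref{thm:main} can now be read off from its proof.

\begin{proposition}[exponential moment and almost-sure merging]
We have $\EE[e^{\theta\|\xi\|}]<\infty$ for $\theta<\theta_0v/M$. If two Elo processes $(X_t)$ and $(Y_t)$ are driven by the same maps, independent of $(X_0,Y_0)$, then $\|X_t-Y_t\|\to0$ almost surely.
\end{proposition}

\begin{proof}
Since $\|G_t(\rho)-\rho\|\leq Mt$, Markov's inequality and \eqref{eq:late} give
\[
\PP(\|\xi-\rho\|>Mt+1)\leq\PP(\|\xi-G_t(\rho)\|>1)\leq C_0e^{-\theta_0vt},
\]
which proves the first claim. For deterministic starting points within distance $M$, \eqref{eq:iterated} gives $\sum_t\EE\|X_t-Y_t\|^2<\infty$, hence the second claim. The general case follows by subdividing a segment and conditioning on $(X_0,Y_0)$.
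\end{proof}

For completeness we also recover the other principal result of Cortez and Tossounian, \cite[Theorem 2]{CT}. The argument is essentially their second-moment balance, written for general $N$. Our numerical constant is larger than the one in their Theorem 20.

\begin{proposition}[convergence to the true skills]
Let $\eta=1+2\max_i|\rho^i|$. If $K\leq\ell_\eta/4$, then $X\sim\pi$ satisfies
\[
\frac1N\sum_{i=1}^N\EE|X^i-\rho^i|\leq4\sqrt{K/\ell_\eta}.
\]
\end{proposition}

\begin{proof}
Take $X$ independent of $F$ and put $D=a\cdot(X-\rho)$. By stationarity, $\EE\|F(X)-\rho\|^2=\EE\|X-\rho\|^2<\infty$. Expanding the square and using \ref{ass:score}, we get
\[
\EE\left[\{b(a\cdot X)-b(a\cdot\rho)\}D\right]=K\,\EE\left[\{S-b(a\cdot X)\}^2\right]\leq4K.
\]
As $b$ is increasing and $|a\cdot\rho|\leq\eta-1$, the integrand on the left is at least $\ell_\eta\min\{D^2,|D|\}$. Thus $\EE[\min\{D^2,|D|\}]\leq\epsilon^2$, where $\epsilon=2\sqrt{K/\ell_\eta}\leq1$. Splitting according to whether $|D|\leq1$ gives $\EE|D|\leq\epsilon+\epsilon^2\leq2\epsilon$. Finally, $\EE[D\mid X,I]=\frac{N}{N-1}(X^I-\rho^I)$, so $\EE|X^I-\rho^I|\leq\EE|D|$.
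\end{proof}

\section{Conclusion and perspectives}
\label{sec:conclusion}

The formula for $F$ enters the proof of Theorem \ref{thm:main} only through \eqref{eq:basic} and Lemma \ref{lem:coupling}. The theorem therefore holds for any random 1-Lipschitz map of a Euclidean space that has uniformly bounded jumps, fixes a point in the mean, and is a strict mean-square contraction on each ball. For example, the opponents may be drawn from any fixed distribution whose support is a connected graph on the players, since $\EE[(a\cdot z)^2]$ is then still positive definite on $\Z_N$.

Our constants deteriorate as $N$ grows. The argument does not settle the question, raised in \cite{CT}, of whether the rate is uniform in $N$ once time is rescaled.

\end{document}
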